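\documentclass[12pt,notitlepage]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\nul}{\text{\o}}

\begin{document}

\title{Stability under unidirectional substitutes and complements: A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang (2021) proved that the two-stage worker-proposing Deferred Acceptance mechanism finds a stable matching in a finite many-to-one market with strict preferences, provided that every firm satisfies the unidirectional substitutes and complements condition for a common division of the workers. We give a short, self-contained proof. It rests on one invariant shared by both stages: each firm always holds its favorite subset of all the workers who have proposed to it. We also give a short proof of Huang's result that substitutes and complements are bidirectional for a firm with a quasi-linear utility facing real-valued salaries.
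\end{abstract}

\section{Introduction}\label{Sec_Intro}

Suppose a firm has use for an unskilled worker only if it can also hire a suitable skilled worker. If applicants arrive over time and rejections are final, the order of arrival matters. Consider a firm $f$ with the following preference over skilled workers $s_1,s_2$ and an unskilled worker $u$.\footnote{Up to names, this is one of the preferences in Example 1 of \cite{H21}. Throughout, unlisted alternatives are worse than being unmatched.}
\begin{equation}\label{exam_in}
f:\ \{s_1\}\succ\{s_2,u\}\succ\{s_2\}\succ\emptyset
\end{equation}
Here $s_2$ is a \textbf{complement} to $u$, and $s_1$ is a \textbf{substitute} to both of the others. If $u$ applies first and $s_2$ second, the firm turns $u$ away and then regrets it. If the skilled workers apply before $u$, it never regrets a rejection.

The \textbf{unidirectional substitutes and complements} (USC) condition of \cite{H21} allows only one kind of complement, a skilled worker to an unskilled one, and never lets an unskilled worker be a substitute to a skilled one. Huang's main theorem states that if all firms satisfy this condition, then the Deferred Acceptance (DA) mechanism reaches a stable matching when it is run in two stages, with the skilled workers going first.

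This paper gives a simpler proof of that theorem, with the same hypotheses and the same mechanism. In the two-stage mechanism, no applicant is a complement to an earlier applicant. Hence, if $A$ is the set of a firm's past applicants and $N$ is the set of its new ones, its choice function satisfies
\begin{equation*}
Ch_f(A\cup N)\ \subseteq\ Ch_f(A)\cup N\ \subseteq\ A\cup N.
\end{equation*}
A firm that holds $Ch_f(A)$ chooses from the middle set, and so it picks $Ch_f(A\cup N)$. Every firm therefore always holds its favorite subset of all its applicants, which leaves no room for a blocking coalition at the end.

The original proof uses three lemmas and treats the outcomes of the two stages separately. It looks back from the end of a stage and shows that a worker who was rejected from a small pool would also be rejected from the set of all applicants. This is delicate for an unskilled worker, because the applicants missing from her pool may be complements to her. In (\ref{exam_in}), for instance, $u$ may be rejected from $\{s_1,u\}$ after $s_2$ has left. The longest part of that proof deals with this point by a further induction, which restores the rejected skilled workers and appeals to both earlier lemmas for each of them. In our proof every rejection is already a rejection from the set of all applicants so far, so nobody has to be restored. The intermediate matching of skilled workers, the lemma about it, and the separate treatment of rejected skilled and unskilled workers disappear as well.

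Without unskilled workers, Huang's theorem is the classical theorem that DA is stable under the substitutes condition. Any self-contained proof must therefore establish that theorem too. Ours needs little more than that special case does: one short paragraph checks that skilled workers stay put in the second stage.

We also shorten the proof of Huang's theorem on the quasi-linear market. When the salaries of all other workers are fixed, the sign of one number decides whether a worker is a substitute or a complement to another, and this number is symmetric in the two workers.

\subsection{Related literature}

Both theorems below are due to \cite{H21}. We keep three elementary ingredients of Huang's stability proof and argue them in full: enlarging a set by one worker at a time, noting that the second stage displaces no skilled worker, and excluding blocks once each firm ends with its choice from all its applicants. Our contribution is to carry this last property through every step of both stages, which makes the rest of that proof unnecessary.

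The invariant itself is classical when there are no complements. It underlies the analysis of DA in \cite{GS62} and \cite{RS90}; see \cite{I26} for a recent account of the one-to-one case. Choosing from all offers received so far is the rule of the cumulative offer process of \cite{HM05}. The identity $Ch_f(Ch_f(A)\cup N)=Ch_f(A\cup N)$ is the path independence of \cite{P73}. It can fail under USC, and we use it only for the pairs $(A,N)$ that the mechanism generates. The idea that substitutability is needed only along the offers that can actually occur appears in \cite{HK10} and in the observable substitutability of \cite{HKW21}. The latter condition lets different workers arrive in any order, so it excludes (\ref{exam_in}) and does not yield Huang's theorem.

Ordered groups of applicants also appear in \cite{DMP22} on school assignment with siblings, in \cite{DMP24} on stability under partitionable choice functions, and in \cite{FY25} on rationalizing choice rules by tandem concavity. We know of no shorter proof of Huang's theorem than the one given here. We have not examined the proofs in these three papers, however, and our detailed comparison is with \cite{H21} only.

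Section \ref{Sec_M} sets out the model. Section \ref{Sec_Mech} describes the mechanism and states the main theorem. Section \ref{Sec_Money} treats the quasi-linear market, and Section \ref{Sec_Concl} discusses more than two groups. The two theorems are proved in the Appendix, without using any outside result.

\section{Model}\label{Sec_M}

\subsection{Discrete matching market}

Let $F$ and $W$ be finite sets of firms and workers, and let the null firm $\nul$ stand for being unmatched. Each worker $w$ has a strict linear order $\succ_w$ on $F\cup\{\nul\}$, and each firm $f\in F$ has a strict linear order $\succ_f$ on $2^W$. The corresponding weak orders are $\succeq_w$ and $\succeq_f$. For $X\subseteq W$, the choice $Ch_f(X)$ is the $\succ_f$-best subset of $X$. A chosen set is in particular the best of its own subsets, so
\begin{equation}\label{idem}
Ch_f(Ch_f(X))=Ch_f(X).
\end{equation}

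A \textbf{matching} $\eta$ gives each worker $w$ an employer $\eta(w)\in F\cup\{\nul\}$. We write $\eta(f)$ for the set of workers employed by $f$.

\begin{definition}
A matching $\eta$ is \textbf{individually rational} if $\eta(w)\succeq_w\nul$ for every $w\in W$ and $Ch_f(\eta(f))=\eta(f)$ for every $f\in F$. It is \textbf{blocked} by $f\in F$ and $X\subseteq W$ if $X\succ_f\eta(f)$ and every $w\in X$ has $f\succeq_w\eta(w)$. An individually rational matching that is not blocked is \textbf{stable}.
\end{definition}

\begin{definition}
Let $w$ and $w'$ be distinct workers, and let $X$ range over the sets of workers that contain $w'$ but not $w$. For firm $f$,
\begin{itemize}
\item $w$ is a \textbf{substitute} to $w'$ if $w'\in Ch_f(X)$ and $w'\notin Ch_f(X\cup\{w\})$ for some $X$;
\item $w$ is a \textbf{complement} to $w'$ if $w'\notin Ch_f(X)$ and $w'\in Ch_f(X\cup\{w\})$ for some $X$.
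\end{itemize}
\end{definition}

The \textbf{substitutes condition} requires that no worker be a complement to another.

\subsection{Unidirectional substitutes and complements}

Fix a partition of $W$, the same for all firms, into a set $S$ of skilled workers and a set $U$ of unskilled workers.

\begin{definition}[\citealp{H21}]
A firm satisfies the \textbf{USC condition} if, for that firm,
\begin{description}
\item[(i)] no worker is a complement to another worker of her own group;
\item[(ii)] no unskilled worker is a substitute or a complement to a skilled worker.
\end{description}
\end{definition}

In particular, $w$ can be a complement to $w'$ only if $w\in S$ and $w'\in U$.

\section{Mechanism}\label{Sec_Mech}

In the \textbf{two-stage worker-proposing DA mechanism}, every firm starts out holding the empty set. At each step, certain workers propose, each to her favorite member of $F\cup\{\nul\}$ among those that have not rejected her. A firm $f\in F$ that holds $H$ and has new applicants $N$ then holds $Ch_f(H\cup N)$ and rejects the other members of $H\cup N$. The null firm rejects nobody. The proposers are as follows.

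\begin{description}
\item[Stage 1.] All skilled workers propose at Step $1.1$. The workers rejected at Step $1.k$ propose at Step $1.(k+1)$.
\item[Stage 2.] The firms keep what they hold at the end of Stage 1. All unskilled workers propose at Step $2.1$. The workers rejected at Step $2.k$, of either group, propose at Step $2.(k+1)$.
\end{description}

A stage ends at its first step without a rejection. Such a step is reached because no firm rejects the same worker twice. After Stage 2, each worker is matched to the firm, possibly null, that holds her.

\begin{theorem}[\citealp{H21}, Theorem 1]\label{thm_main}
If every firm satisfies the USC condition, then the outcome of the two-stage worker-proposing DA mechanism is stable.
\end{theorem}

The following example illustrates the invariant used in the proof.

\begin{example}
There are two firms, with preferences
\begin{equation*}
f_1:\ \{s_1\}\succ\{s_2,u\}\succ\{s_2\}\succ\emptyset\qquad\qquad
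f_2:\ \{s_2,u\}\succ\{s_2\}\succ\emptyset,
\end{equation*}
and each of $s_1,s_2,u$ has the preference $f_1\succ f_2\succ\nul$. Both firms satisfy the USC condition. The table shows the state after each step.
\begin{center}
\begin{tabular}{c|cc|cc}
 & \multicolumn{2}{c|}{$f_1$} & \multicolumn{2}{c}{$f_2$}\\
Step & applicants so far & held & applicants so far & held\\\hline
1.1 & $\{s_1,s_2\}$ & $\{s_1\}$ & $\emptyset$ & $\emptyset$\\
1.2 & $\{s_1,s_2\}$ & $\{s_1\}$ & $\{s_2\}$ & $\{s_2\}$\\
2.1 & $\{s_1,s_2,u\}$ & $\{s_1\}$ & $\{s_2\}$ & $\{s_2\}$\\
2.2 & $\{s_1,s_2,u\}$ & $\{s_1\}$ & $\{s_2,u\}$ & $\{s_2,u\}$
\end{tabular}
\end{center}
Each held set is the firm's choice from the set to its left. At Step 2.1, firm $f_1$ actually chooses from $\{s_1,u\}$, but it would gain nothing by recalling $s_2$.
\end{example}

\section{Quasi-linear market}\label{Sec_Money}

Now consider one firm with a valuation $v:2^W\to\mathbb{R}$, where $W$ is finite. At salaries $\mathbf{p}\in\mathbb{R}^W$, its profit from hiring $X$ is $v(X)-\sum_{w\in X}p(w)$. A worker is \textbf{demanded} at $\mathbf{p}$ if she belongs to some profit-maximizing set.

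\begin{definition}
Let $w$ and $w'$ be distinct workers. Worker $w$ is a \textbf{substitute} to $w'$ if, starting from some salary vector, a cut in the salary of $w$ alone can turn $w'$ from demanded to not demanded. She is a \textbf{complement} to $w'$ if such a cut can turn $w'$ from not demanded to demanded.
\end{definition}

\begin{theorem}[\citealp{H21}, Theorem 3]\label{thm_bi}
For a firm in the quasi-linear market, the relations ``is a substitute to'' and ``is a complement to'' are both symmetric.
\end{theorem}

\section{Concluding remarks}\label{Sec_Concl}

\cite{H21} remarks, without proof, that Theorem \ref{thm_main} extends to an ordered partition $W_1,\ldots,W_K$ of the workers, with one stage for each group. The hypothesis is that, for every firm, no worker is a complement to a member of her own or an earlier group, and no worker is a substitute to a member of an earlier group.

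The proof in Section \ref{Sec_proof} covers this case with no new idea. Its part (1) shows that only members of $W_j$ propose in Stage $j$, since they displace nobody from an earlier group. In part (2) we then have $A\subseteq W_1\cup\dots\cup W_j$ and $N\subseteq W_j$, so again no member of $N$ is a complement to a member of $A$. The rest is unchanged.

\section{Appendix}

\subsection{Proof of Theorem \ref{thm_main}}\label{Sec_proof}

(1) \emph{Only unskilled workers propose in Stage 2.} This is true at Step 2.1. Suppose it is true at Step $2.k$. A firm $f$ enters that step holding a set $H$, and $Ch_f(H)=H$ by (\ref{idem}). Add its new applicants to $H$ one at a time. None is a substitute to a skilled worker, so the skilled members of $H$ stay chosen. Thus only unskilled workers are rejected, and only they propose at the next step.

\medskip\noindent
(2) \emph{Each firm $f$ always holds $Ch_f(A)$, where $A$ is the set of all workers who have proposed to it so far.} At the start both sets are empty. Suppose the claim is true before some step, at which $f$ has new applicants $N$. In Stage 1 we have $A\subseteq S$, and in Stage 2 we have $N\subseteq U$ by (1). Either way, no member of $N$ is a complement to a member of $A$. So, as we add the members of $N$ to $A$ one at a time, the workers in $A\setminus Ch_f(A)$ stay unchosen. That is,
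\begin{equation*}
Ch_f(A\cup N)\ \subseteq\ Ch_f(A)\cup N\ \subseteq\ A\cup N.
\end{equation*}
The firm chooses from the middle set. This set lies in $A\cup N$ and contains the best subset of $A\cup N$, so the firm picks that subset, $Ch_f(A\cup N)$.

\medskip\noindent
(3) \emph{The outcome $\eta$ is stable.} Each worker $w$ proposes down her list, stops at $\eta(w)$, and never passes $\nul$. Together with (\ref{idem}), this gives individual rationality. If $f\succeq_w\eta(w)$ for all $w\in X$, then every member of $X$ has proposed to $f$, and so $\eta(f)\succeq_f X$ by (2). Hence $f$ and $X$ do not block $\eta$. \qed

\subsection{Proof of Theorem \ref{thm_bi}}

Fix distinct workers $w,w'$ and the salaries of all other workers. Let $a,b,c,d$ be the values of
\begin{equation*}
\max_{Y\subseteq W\setminus\{w,w'\}}\Big\{v(T\cup Y)-\sum_{z\in Y}p(z)\Big\}
\end{equation*}
for $T=\emptyset,\{w\},\{w'\},\{w,w'\}$, respectively. When $w$ costs $x$ and $w'$ costs $y$, the best profit is $\max\{c,d-x\}-y$ with $w'$ and $\max\{a,b-x\}$ without her. Hence $w'$ is demanded exactly when
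\begin{equation*}
y\ \leq\ t(x):=\max\{c,d-x\}-\max\{a,b-x\}.
\end{equation*}
The continuous function $t$ equals $d-b$ to the left of both points $d-c$ and $b-a$, equals $c-a$ to the right of both, and is affine between them. It therefore moves monotonically from $d-b$ to $c-a$.

A cut from $x$ to $x'<x$ turns $w'$ from demanded to not demanded exactly when $t(x')<y\leq t(x)$. Such $x,x',y$ exist if and only if $d-b<c-a$. The opposite change occurs exactly when $t(x)<y\leq t(x')$, which is possible if and only if $d-b>c-a$.

Thus $w$ is a substitute to $w'$ if and only if $a+d<b+c$ for some salaries of the other workers, and a complement if and only if $a+d>b+c$ for some such salaries. Exchanging $w$ and $w'$ merely exchanges $b$ and $c$, which leaves both conditions unchanged. \qed

\end{document}
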